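# Tight Limits of the Matrix-Variate Gaussian Mechanism Under Adaptive Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matrix-Variate Gaussian (MVG) mechanism protects an $m\times n$ query with noise whose covariance is a Kronecker product. Its calibration has since been made exact, but the cost of the Kronecker form itself has remained unclear. In this work, we determine the worst case of this cost up to an absolute constant. We allow $k$ adaptively designed MVG releases, exact $(\epsilon,\delta)$ accounting, and arbitrary post-processing. Let $r=\min\{m,n\}$, and suppose that replacing a record changes the answer by a matrix of rank at most $s$, where $2\le s\le r$. We prove that the worst-case ratio between the best mean squared error of such a scheme and that of one unrestricted Gaussian release is
$$\Theta\big(r\cdot\min\{s,\lceil r/k\rceil\}\big).$$
Thus one MVG release can lose a factor of order $r^2$, and no number of releases brings the loss below order $r$. The lower bound holds for covariance queries, whose answers are positive semi-definite. On these queries, no MVG design improves on i.i.d. noise by more than a constant. Finally, we determine the trade-off for tensors of order $q$ up to a factor $O(q\ln q)$.

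## 1 Introduction

Adding Gaussian noise is a basic way to achieve differential privacy [1]. When one record can move the answer much further in some directions than in others, correlated noise can be far more accurate than i.i.d. noise. For an $m\times n$ answer, however, a general covariance has order $m^2n^2$ parameters.

Chanyaswad, Dytso, Poor and Mittal [2] proposed a compact alternative. Their MVG mechanism uses one covariance for the rows and one for the columns. They argued that it can exploit structure such as positive semi-definiteness, and that *directional noise* can shield the useful parts of the answer. They also suggested learning the directions from an earlier private release.

In this work, we ask how far this approach can be taken. The designer knows the query and the data domain, and may run the mechanism $k$ times, choosing each pair of covariances after seeing the earlier outputs. The releases need only be jointly private, so nothing is lost to a composition theorem. Any estimator may then be applied to them.

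Repetition can help, because a release can be very precise on a large block of the answer that no influential record affects. Our main construction is a small set of records that leaves no such block. An unrestricted Gaussian hides these few records cheaply, whereas MVG releases can hide them only by leaving a constant fraction of all directions noisy.

Our contributions are the following.

- We show that $k$ non-adaptive MVG releases are always within a factor $r\min\{s,\lceil r/k\rceil\}$ of the best Gaussian noise (Theorem 1).
- We develop a lower-bound method for adaptive Gaussian releases that keeps the full factor $\ln(1/\delta)/\epsilon^2$ (Theorem 2).
- We construct covariance queries that match the upper bound for all $2\le s\le r$ and all $k$ (Theorems 3 and 4).
- We extend the result to tensors (Theorem 5). For a $d\times\cdots\times d$ tensor of fixed order $q$, even $d^{q-2}$ releases can lose a factor of order $d^q$, the full dimension.

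## 2 Prior Works

### 2.1 Matrix-Variate Mechanisms

The privacy condition in [2] is only sufficient. Using the exact analysis of Balle and Wang [3], Yang et al. [4] showed that i.i.d. noise is the best MVG noise when only a Frobenius sensitivity bound is known. In that setting it is also the best Gaussian noise, so the Kronecker form costs nothing. Ji and Li [5] bounded from below the variance of MVG noise that satisfies the condition of [2]. Neither result limits a design that uses the actual set of possible changes in the answer. A tensor-variate mechanism appears in [6].

### 2.2 General Gaussian Mechanisms

Optimally correlated Gaussian noise is nearly optimal among data-independent noise-adding mechanisms [7] and among unbiased private mean estimators [8]. We therefore use it as the benchmark. Kronecker strategies also appear in the matrix mechanism [9], where the multiplicativity of the singular value bound [10] supports their use on product workloads.

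Lower bounds for private covariance estimation, such as [11], apply to all mechanisms, so they do not separate MVG noise from other noise. We know of no earlier separation for adaptively composed MVG releases.

### 2.3 Related Techniques

The rank bound in Theorem 1 is a relative of the Schmidt-rank inequality of Terhal and Horodecki [12]. Small sets to which no product vector is orthogonal are familiar from unextendible product bases [13], and random entangled subspaces are studied by net arguments in [14].

Lemma 5 is a Euclidean, positive semi-definite analogue of the rank condensers of Forbes and Guruswami [15]. Its rank-one case is essentially the stability estimate for real phase retrieval [16]. The observation that a Gaussian posterior stays Gaussian under adaptive linear measurements is classical [17].

## 3 Background

### 3.1 Matrix-Valued Query and Differential Privacy

A dataset $X$ consists of $N$ records from a public domain. Two datasets are neighbors if they differ in one record. An *update* of a query $f$ is a difference $f(X)-f(X')$ between neighbors. The *update rank* of $f$ is the largest rank of an update.

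A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private, or simply *private*, if
$$\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$$
for all neighbors $X,X'$ and events $E$. Throughout, we assume
$$0<\epsilon\le1,\qquad 0<\delta\le(\epsilon/100)^2. \tag{1}$$

| Notation | Meaning |
|---|---|
| $r$ | $\min\{m,n\}$ |
| $\tau$ | $\sqrt{\ln(1/\delta)}/\epsilon$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_{\rm op},\ \Vert\cdot\Vert_*$ | Euclidean (Frobenius), operator and nuclear norms |
| $\sigma_j,\ \lambda_j$ | $j$-th largest singular value and eigenvalue |
| $c,\ C$ | positive absolute constants, which may change between uses |
| large set | $S\subseteq\{1,\dots,\ell\}$ with at least $3\ell/4$ elements |

*Table 1: Notation.*

### 3.2 Relevant Gaussian Estimates

**Lemma 1** (Balle–Wang [3]). *There is $\mu=\mu(\epsilon,\delta)$ such that adding standard Gaussian noise to a vector-valued query is private if and only if every update has norm at most $\mu$.*

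Under (1), we have $\mu\ge u:=1/(2\tau)$. Indeed, at sensitivity $u$ the privacy loss has law $\mathcal N(u^2/2,u^2)$, and it exceeds $\epsilon$ with probability at most $e^{-(\epsilon/u-u/2)^2/2}\le\delta$.

**Lemma 2** (Standard estimates; see [18] for (b)).

(a) *If $g$ is standard Gaussian in $\mathbb R^\nu$, $y\in\mathbb R^\nu$ and $u>0$, then*
$$\Pr[\|g-y\|^2\le u\nu]\le(eu)^{\nu/2},\qquad \Pr[\|g\|^2\ge u\nu]\le(\sqrt2\,e^{-u/4})^\nu .$$
*If $\nu=1$, then also $\Pr[g>u]\ge e^{-u^2}/3$.*

(b) *A standard Gaussian $p\times p'$ matrix $G$ satisfies $\Pr[\|G\|_{\rm op}>\sqrt p+\sqrt{p'}+u]\le e^{-u^2/2}$.*

(c) *For $0<\gamma\le1$, every subset of the unit ball of a $\nu$-dimensional normed space contains a $\gamma$-net of itself with at most $(3/\gamma)^\nu$ points.*

The next lemma is a weak form of an estimate of Szarek [19]. We include a proof.

**Lemma 3.** *There is an absolute constant $\beta\in(0,1)$ such that, for every $a\ge1$, a standard Gaussian $a\times a$ matrix $H$ satisfies*
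$$\Pr\big[\sigma_{\lceil3a/4\rceil}(H)\le\beta\sqrt a\,\big]\le e^{-5a^2}.$$

*Proof.* Let $H'$ consist of the first $p=\lceil7a/8\rceil$ rows of $H$, and let $Z=\det(H'H'^T/a)$. By Gram–Schmidt, $Z$ is a product of $p$ independent variables $\chi^2_\nu/a$, each with $\nu>a/8$.

By Lemma 2(a), $(\nu/(e\chi^2_\nu))^{a/32}$ exceeds $y\ge1$ with probability at most $y^{-2}$, so its mean is at most 2. Hence
$$\mathbb E Z^{-a/32}\le2^a(8e)^{a^2/32}\le e^{a^2}.$$

We have $\|H\|^2\le28a^2$ except with probability $e^{-6a^2}$. Suppose this holds together with the event in the lemma. Then at least $p-\lceil3a/4\rceil+1\ge a/8$ of the $p$ singular values of $H'$ are at most $\beta\sqrt a$. Bounding the other factors of $Z$ by $x\le e^x$ gives $Z\le\beta^{a/4}e^{28a}$.

By Markov's inequality, this has probability at most $e^{a^2}(\beta^{1/4}e^{28})^{a^2/32}$, which is at most $e^{-6a^2}$ for small $\beta$. Finally, $2e^{-6a^2}\le e^{-5a^2}$. ∎

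## 4 MVG Protocols: Error Under Adaptive Composition

### 4.1 Definitions

The MVG mechanism adds Gaussian noise with covariance $\Psi\otimes\Sigma$ to $\operatorname{vec}f(X)$. Equivalently, it releases $\Sigma^{-1/2}f(X)\Psi^{-1/2}$ plus standard Gaussian noise. We use this second form and also allow singular factors, which correspond to infinite variance in some directions.

**Definition 1** (MVG protocol). In round $t=1,\dots,k$, a protocol draws $L_t\in\mathbb R^{m\times m}$ and $R_t\in\mathbb R^{n\times n}$ from a distribution determined by the earlier releases. It then releases $L_t$, $R_t$ and
$$Y_t=L_tf(X)R_t^T+Z_t,$$
where $Z_t$ is a fresh standard Gaussian matrix. The releases form the *transcript* $T$. The estimate $\hat f$ is any randomized function of $T$. The protocol is private if $T$ is private.

This model contains noisy matrix-vector products, as in the private power method [20]. With $mn$ rounds, it also allows a separate variance for each entry in any pair of bases.

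**Definition 2** (Errors). Let $\mathrm{err}_k(f)$ be the infimum of $\sup_X\mathbb E\|\hat f-f(X)\|^2$ over private $k$-round protocols. Let $\mathrm{err}_G(f)$ be the infimum of $\operatorname{tr}\Gamma$ over all $\Gamma\succ0$ for which $\operatorname{vec}f(X)+\mathcal N(0,\Gamma)$ is private. We consider queries with $0<\mathrm{err}_G(f)<\infty$.

### 4.2 Upper Bound for General Matrix-Valued Query

**Theorem 1.** *If $f$ has update rank at most $s$, then*
$$\mathrm{err}_k(f)\le r\min\{s,\lceil r/k\rceil\}\,\mathrm{err}_G(f).$$
*Non-adaptive protocols with unbiased estimates suffice.*

*Proof.* By transposing, we may assume $n=r$. Fix a private covariance $\Gamma$, with $m\times m$ diagonal blocks $\Gamma_1,\dots,\Gamma_r$. By Lemma 1, every update $\Delta$ satisfies $\operatorname{vec}\Delta\,(\operatorname{vec}\Delta)^T\preceq\mu^2\Gamma$. Its columns $v_1,\dots,v_r$ therefore satisfy
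$$v_jv_j^T\preceq\mu^2\Gamma_j. \tag{2}$$

*The rank bound.* Use one round with $\Sigma=s\sum_j\Gamma_j$ and $\Psi=I$. Summing (2) gives
$$\Sigma^{-1/2}\Delta\Delta^T\Sigma^{-1/2}\preceq(\mu^2/s)I.$$
The left side has rank at most $s$, so $\|\Sigma^{-1/2}\Delta\|^2\le\mu^2$. The release is private, and its error is $r\operatorname{tr}\Sigma=rs\operatorname{tr}\Gamma$.

*The round bound.* Partition the columns into at most $k$ groups of size at most $g=\lceil r/k\rceil$. For a group $J$, put $\Sigma_J=r\sum_{j\in J}\Gamma_j$. Use one round per group, with $L=\Sigma_J^{-1/2}$ and with $R$ the coordinate projection onto $J$.

By (2), each column contributes at most $\mu^2/r$ to the squared norm of the stacked update. The transcript is therefore private. Multiplying the columns $J$ of the corresponding release by $\Sigma_J^{1/2}$ gives an unbiased estimate, with total error $\sum_J|J|\operatorname{tr}\Sigma_J\le rg\operatorname{tr}\Gamma$. ∎

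### 4.3 Lower Bound via Blocking Families

The following example shows what a lower bound has to rule out.

**Example 1.** Suppose that all large updates are diagonal. If $E$ is a coordinate projection, a round with $L=\lambda E$ and $R=I-E$ does not see these updates, however large $\lambda$ is. By choosing $E$ according to the binary digits of the index, $2\lceil\log_2r\rceil$ such rounds cover every off-diagonal entry of an $r\times r$ answer.

Let $\mathbb V$ be a $D$-dimensional subspace of the answer space. A round applies a linear map $M$ to the answer. Its *precision* is the positive semi-definite (PSD) operator $Q$ on $\mathbb V$ given by $\langle\theta,Q\theta\rangle=\|M\theta\|^2$.

**Definition 3** (Blocking family). Let $0<\kappa\le1$. Elements $\Delta_1,\dots,\Delta_\ell\in\mathbb V$ of norm at most 1 are *$(b,\kappa)$-blocking* if, for the precision $Q$ of every possible round, there is an operator $Q^\flat\succeq0$ on $\mathbb V$ with
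$$\operatorname{rank}(Q-Q^\flat)\le b,\qquad \frac1\ell\sum_{i\in S}\langle\Delta_i,Q\Delta_i\rangle\ge\kappa\,\frac{\operatorname{tr}Q^\flat}{D}\quad\text{for every large }S.$$

In other words, each round gets $b$ directions for free and pays for all of its remaining precision.

Call $\theta\in\mathbb V$ *attainable* if some dataset has answer $\theta$ and has, for each $i$, a neighbor with answer $\theta+\Delta_i$.

**Theorem 2.** *Let $\Delta_1,\dots,\Delta_\ell$ be $(b,\kappa)$-blocking, with $kb\le D/2$. Suppose that, for some $\theta_0\in\mathbb V$, a set $\Omega$ of attainable points has probability at least $1-\delta$ under $\mathcal N(\theta_0,\tau^2I_{\mathbb V})$. Then every private $k$-round protocol has a dataset $X$ on which*
$$\Pr\big[\|\hat f-f(X)\|^2\ge c\kappa D\tau^2\big]\ge2/3 .$$

*Proof.* A protocol can be run with any $\theta\in\mathbb V$ in place of $f(X)$. Let $p_\theta$ be the law of the resulting transcript. We run it on $\theta=\theta_0+z$, where $z\sim\mathcal N(0,\tau^2I_{\mathbb V})$.

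*The posterior.* Let $M_t$ and $Q_t$ be the map and the precision of round $t$. Put $P=\sum_tQ_t$, and let $\xi$ be the projection onto $\mathbb V$ of $\sum_tM_t^T(Y_t-M_t\theta_0)$. Both are functions of $T$.

The rules that choose the rounds do not depend on $\theta$, so they cancel in the likelihood ratio:
$$\frac{dp_{\theta_0+z}}{dp_{\theta_0}}(T)=\exp\Big(\langle\xi,z\rangle-\tfrac12\langle z,Pz\rangle\Big). \tag{3}$$
Given $T$, the vector $z$ is therefore Gaussian with covariance $W=(P+\tau^{-2}I)^{-1}$ and mean $\bar z=W\xi$.

*The privacy constraint.* Fix $i$. Put $w_i=\langle\Delta_i,P\Delta_i\rangle$ and $\Lambda=\ln\frac{dp_\theta}{dp_{\theta+\Delta_i}}(T)$. For $\theta\in\Omega$, privacy gives
$$p_\theta[\Lambda>2\epsilon]\le e^{\epsilon}p_{\theta+\Delta_i}[\Lambda>2\epsilon]+\delta\le e^{-\epsilon}p_\theta[\Lambda>2\epsilon]+\delta .$$
We use $1-e^{-\epsilon}\ge\epsilon/2$, average over $\theta$, and apply (1) to obtain
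$$\Pr[\Lambda>2\epsilon]\le\delta+2\delta/\epsilon\le0.03\sqrt\delta. \tag{4}$$

On the other hand, (3) and $\xi=(P+\tau^{-2}I)\bar z$ give
$$\Lambda=\tfrac12w_i-\tau^{-2}\langle\Delta_i,\bar z\rangle+\langle P\Delta_i,z-\bar z\rangle .$$
Given $T$, this is Gaussian. Its variance is at least $w_i-\tau^{-2}$, because $PWP\succeq P-\tau^{-2}I$.

Let $B$ be the event that $w_i>145/\tau^2$ and $\langle\Delta_i,\bar z\rangle\le10\tau$. This event is determined by $T$. On $B$, the conditional mean of $\Lambda$ is at least $-10/\tau$, and its conditional standard deviation is at least $12/\tau$. By (1),
$$\frac{2\epsilon\tau+10}{12}\le\tfrac12\sqrt{\ln(1/\delta)}.$$
Lemma 2(a) now gives $\Pr[\Lambda>2\epsilon\mid T]\ge\delta^{1/4}/3$ on $B$. By (4), $\Pr[B]\le0.09\,\delta^{1/4}\le0.01$.

Since $\bar z=\mathbb E[z\mid T]$, we have $\mathbb E\langle\Delta_i,\bar z\rangle^2\le\tau^2$, and so $\Pr[\langle\Delta_i,\bar z\rangle>10\tau]\le0.01$. Hence $\Pr[w_i>145/\tau^2]\le0.02$ for every $i$. By Markov's inequality, the set
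$$S=\{i:w_i\le145/\tau^2\}$$
is large with probability at least $0.92$.

*The noisy directions.* Suppose that $S$ is large, and put $P^\flat=\sum_tQ_t^\flat$. Summing Definition 3 over the rounds gives
$$\operatorname{tr}P^\flat\le\frac{145D}{\kappa\tau^2},\qquad\operatorname{rank}(P-P^\flat)\le D/2 .$$
At most $D/4$ eigenvalues of $P^\flat$ exceed $580/(\kappa\tau^2)$. Intersect the span of the other eigenvectors with $\ker(P-P^\flat)$. This gives a subspace of dimension at least $D/4$ on which $\langle v,Pv\rangle\le580\|v\|^2/(\kappa\tau^2)$. By the min-max principle, $W$ has $\nu\ge D/4$ eigenvalues that are at least $\kappa\tau^2/581$.

*The error.* Given $T$, the estimate is independent of $\theta$. Project $\hat f-\theta$ onto these $\nu$ eigenvectors and apply Lemma 2(a) with $u=1/(25e)$. With conditional probability at least $4/5$, we get
$$\|\hat f-\theta\|^2\ge u\nu\kappa\tau^2/581\ge c\kappa D\tau^2.$$
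This inequality and $\theta\in\Omega$ hold together with probability at least $0.92\cdot0.8-\delta>2/3$. Some $\theta\in\Omega$ therefore supplies the required dataset. ∎

In contrast, unrestricted Gaussian noise pays only for the size of the family.

**Lemma 4.** *Suppose $f$ is a sum of per-record contributions, each of which is some $\Delta_i$ or an element of $\mathbb V$ of norm at most $D^{-1/2}$. Then $\mathrm{err}_G(f)\le16(\ell+1)\tau^2$.*

*Proof.* Regard answers as vectors, and let $\Pi$ be the projection onto $\mathbb V$. For $\eta>0$, put $\Gamma_0=\sum_i\Delta_i\Delta_i^T+\Pi/D+\eta I$. Every contribution $v$ satisfies $vv^T\preceq\Gamma_0$, so every update $\Delta$ satisfies $\|\Gamma_0^{-1/2}\Delta\|\le2$. Since $\mu\ge1/(2\tau)$, the covariance $16\tau^2\Gamma_0$ is private. Let $\eta\to0$. ∎

### 4.4 Lower Bound for Positive Semi-Definite Query

Let $\mathbb V$ now be the space of symmetric $r\times r$ matrices, so that $D=r(r+1)/2$. If $m\ne n$, we pad these matrices with zeros. Every precision has the form
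$$\langle\Theta,Q\Theta\rangle=\operatorname{tr}(A\Theta B\Theta),$$
where $A,B\succeq0$ are the leading $r\times r$ blocks of $L^TL$ and $R^TR$.

**Lemma 5.** *For every integer $1\le a\le r$, there is a $(2(a-1)r,\,c)$-blocking family consisting of $\ell\le Cr/a$ PSD matrices of rank at most $a$.*

*Proof.* Let $\ell=\lceil C_0r/a\rceil$ for a large absolute constant $C_0$. Take independent standard Gaussian $r\times a$ matrices $G_1,\dots,G_\ell$, and set
$$G=[G_1,\dots,G_\ell],\qquad\Delta_i=\frac{G_iG_i^T}{9\ell a^{3/2}} .$$
By Lemma 2(b), $\|G\|_{\rm op}^2\le9\ell a$ with probability at least $3/4$. In that case $\|\Delta_i\|\le1$ for all $i$.

A *frame* is an $r\times a$ matrix with orthonormal columns. For $r\times a$ matrices $U,V$, define
$$F_S(U,V)=\sum_{i\in S}\|U^TG_iG_i^TV\|_* .$$

*A fixed pair of frames.* Put $h=\lceil3a/4\rceil$. Call $i$ good if $\sigma_h(U^TG_i)$ and $\sigma_h(G_i^TV)$ both exceed $\beta\sqrt a$. Each of these two matrices is standard Gaussian. By Lemma 3, $i$ is bad with probability at most $2e^{-5a^2}\le e^{-4a^2}$. Different indices are independent, so fewer than $\ell/2$ are bad except with probability $2^\ell e^{-2a^2\ell}\le e^{-a^2\ell}$.

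For a good $i$, each of the two matrices stretches all vectors of some $h$-dimensional subspace by at least $\beta\sqrt a$. Their product therefore stretches by at least $\beta^2a$ on a subspace of dimension at least $2h-a\ge a/2$. Its nuclear norm is at least $\beta^2a^2/2$. Every large $S$ contains at least $\ell/4$ good indices, so
$$F_S(U,V)\ge\beta^2\ell a^2/8. \tag{5}$$

*All pairs of frames.* Take a $\gamma$-net of the frames in the operator norm, with $\gamma=\beta^2/288$. There are at most $(3/\gamma)^{2ra}$ pairs of net points, while $a^2\ell\ge C_0ra$. For large $C_0$, we can therefore fix $G$ so that $\|G\|_{\rm op}^2\le9\ell a$ and (5) holds on the net for all large $S$.

For arbitrary $U,V$, the Cauchy–Schwarz inequality gives
$$F_S(U,V)\le\|U^TG\|\,\|V^TG\|\le9\ell a^2\|U\|_{\rm op}\|V\|_{\rm op}.$$
Since $F_S$ is a seminorm in each argument, moving a pair of frames to the net changes it by at most $18\gamma\ell a^2$. Thus $F_S\ge\beta^2\ell a^2/16$ on all pairs of frames. Also $F_S^2\le\ell a\sum_{i\in S}\|U^TG_iG_i^TV\|^2$. Hence, for all frames and all large $S$,
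$$\frac1\ell\sum_{i\in S}\|U^T\Delta_iV\|^2\ge\frac{\beta^4}{256\cdot81\,\ell^2}\ge c\,\frac{a^2}{r^2}. \tag{6}$$

*All projections.* Let $E,E'$ be orthogonal projections of rank at least $a$. Fix orthonormal bases of their ranges, and average (6) over all $a$-element subsets of each basis. This gives
$$\frac1\ell\sum_{i\in S}\operatorname{tr}(E\Delta_iE'\Delta_i)\ge c\,\frac{\operatorname{tr}E\,\operatorname{tr}E'}{r^2}. \tag{7}$$

*All precisions.* Let $A^\flat$ be obtained from $A$ by capping its eigenvalues at $\lambda_a(A)$. Then $A-A^\flat$ is PSD with rank at most $a-1$, and
$$A^\flat=\int_0^{\lambda_a(A)}\mathbf 1[A>u]\,du,$$
where the spectral projections in the integral have rank at least $a$. Define $B^\flat$ in the same way. Integrating (7) gives
$$\frac1\ell\sum_{i\in S}\operatorname{tr}(A\Delta_iB\Delta_i)\ge\frac1\ell\sum_{i\in S}\operatorname{tr}(A^\flat\Delta_iB^\flat\Delta_i)\ge c\,\frac{\operatorname{tr}A^\flat\operatorname{tr}B^\flat}{r^2}.$$

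Let $Q^\flat$ be the compression of $B^\flat\otimes A^\flat$ to $\mathbb V$. Then $\operatorname{tr}Q^\flat\le\operatorname{tr}A^\flat\operatorname{tr}B^\flat$. Since $r^2\le2D$, the trace condition of Definition 3 follows. Finally, $Q-Q^\flat$ is the compression of
$$(B-B^\flat)\otimes A+B^\flat\otimes(A-A^\flat),$$
which has rank at most $2(a-1)r$. ∎

We now realize this family as a covariance query. Each record is a matrix $x\in\mathbb R^{r\times a}$ holding $a$ samples of one individual, and
$$f(X)=\sum_{j=1}^Nx_jx_j^T. \tag{8}$$
The update rank is at most $2a$. Dividing $f$ by $N$ would not change any error ratio.

**Theorem 3.** *Let $2\le s\le r$, $k\ge1$, and $a=\min\{\lfloor s/2\rfloor,\lceil r/(8k)\rceil\}$. There is a domain in $\mathbb R^{r\times a}$, on which $\|xx^T\|\le1$, such that for every $N\ge Cr^{5/2}\ln(1/\delta)/\epsilon$ the query (8) satisfies*
$$\mathrm{err}_k(f)\ge c\,r^2\tau^2,\qquad\mathrm{err}_G(f)\le C\,(r/a)\,\tau^2 .$$

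*Proof.* Take the family from Lemma 5, and write $\Delta_i=y_iy_i^T$ with $y_i\in\mathbb R^{r\times a}$. The domain is
$$\{y_1,\dots,y_\ell\}\cup\{x:\|x\|^2\le1/r\}.$$
Since $1/r\le D^{-1/2}$, Lemma 4 gives the bound on $\mathrm{err}_G(f)$.

For the lower bound, we check the hypotheses of Theorem 2. First, $a-1\le r/(8k)$, so $k\cdot2(a-1)r\le r^2/4\le D/2$.

Next, a standard Gaussian element of $\mathbb V$ is $(H+H^T)/2$, where $H$ is a standard Gaussian $r\times r$ matrix. By Lemma 2(b), its operator norm is at most $\rho=2\sqrt r+\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. We may therefore take
$$\theta_0=\tau\rho I,\qquad\Omega=\{\Theta:0\preceq\Theta\preceq2\tau\rho I\}.$$

Given $\Theta\in\Omega$, split each term of its eigendecomposition into $\lceil2\tau\rho r\rceil$ equal parts. Each part equals $xx^T$ for some $x$ with $\|x\|^2\le1/r$. This uses at most $r\lceil2\tau\rho r\rceil\le N-1$ records, and we set the others to zero. Replacing a zero record by $y_i$ adds $\Delta_i$ to the answer. Thus $\Theta$ is attainable. ∎

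### 4.5 Comparative Analysis

**Theorem 4.** *For all $m,n$, all $2\le s\le r$ and all $k\ge1$,*
$$c\,r\min\{s,\lceil r/k\rceil\}\ \le\ \sup_f\frac{\mathrm{err}_k(f)}{\mathrm{err}_G(f)}\ \le\ r\min\{s,\lceil r/k\rceil\},$$
*where the supremum is over $m\times n$ queries of update rank at most $s$, on any domain and with any $N$. If $m=n$, the same bounds hold for the supremum over covariance queries of update rank at most $s$.*

*Proof.* Combine Theorems 1 and 3, noting that $2a\le s$ and $a\ge\frac18\min\{s,\lceil r/k\rceil\}$. ∎

**Remark 1.** The query in Theorem 3 has Frobenius sensitivity at most 2, so i.i.d. noise achieves error at most $16r^2\tau^2$. On this query, directional noise, adaptivity and projection onto the PSD cone together gain only a constant factor. A general covariance gains a factor of order $ra$.

**Remark 2.** For $s=2$, we have $a=1$ and $b=0$. The query is then the ordinary uncentered covariance matrix, with one vector per individual. A single domain forces a loss of order $r$ for all $k$ at once.

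## 5 Extension to Tensor-Valued Query

Let the answers lie in $\mathbb V=\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_q}$, where $q\ge2$ and $d=d_1\ge\cdots\ge d_q\ge2$. Put $D=\prod_pd_p$ and $r=D/d$. For matrices, this agrees with the earlier $r$.

A round now applies a map $L_1\otimes\cdots\otimes L_q$ and adds standard Gaussian noise. Theorem 2 and Lemma 4 remain valid, since their proofs do not use the form of the map.

**Lemma 6.** *Let $0\le b<D$ be an integer, and put $\omega=\max\{1,\min\{d,d^2/(b+1)\}\}$. There is a $(b,c)$-blocking family of size at most $C\omega q\ln q$.*

*Proof.* Let $\ell=\lceil C_1\omega q\ln q\rceil$ for a large absolute constant $C_1$. Take independent standard Gaussian tensors $G_1,\dots,G_\ell$.

*Down-sets.* A set $J$ of multi-indices is a *down-set* if it is closed under decreasing a coordinate. There are at most $2^{qj}$ down-sets of size $j$. Indeed, a breadth-first search from $(1,\dots,1)$ recovers $J$ from $q$ bits per element, which tell which of its upper neighbors belong to $J$.

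In mode $p$, a down-set of size $j$ uses only indices up to $e_p=\min\{d_p,j\}$. Let $\Pi_J$ be the coordinate projection onto $J$. For $j\ge b+1$, a large set $S$, and matrices $O_p\in\mathbb R^{e_p\times d_p}$, define
$$F(O_1,\dots,O_q)=\Big(\sum_{i\in S}\|\Pi_J(O_1\otimes\cdots\otimes O_q)G_i\|^2\Big)^{1/2}.$$
Call a tuple *orthonormal* if every $O_p$ has orthonormal rows.

*The union bound.* For a fixed orthonormal tuple, $F^2$ is chi-squared with $\nu=|S|j\ge3\ell j/4$ degrees of freedom. By Lemma 2(a),
$$\sqrt\nu/100\le F\le5\sqrt\nu \tag{9}$$
except with probability $2e^{-4\nu}\le2e^{-3\ell j}$.

In each mode, take a $\gamma$-net of the matrices with orthonormal rows in the operator norm, with $\gamma=1/(2000q)$. We have $\sum_pe_pd_p\le qd\min\{d,j\}\le q\omega j$. For large $C_1$, the number of choices of $J$, $S$ and a net tuple is therefore at most
$$2^{qj}\,2^\ell\,(6000q)^{q\omega j}\le e^{2\ell j}.$$
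Thus (9) holds for all these choices and all $j\ge b+1$, except with probability $\sum_{j\ge1}2e^{-\ell j}\le1/4$.

Since $D\ge2^{q-1}d$, we have $\ell\le CD$. By Lemma 2(a), there is an absolute constant $C_2$ such that $\max_i\|G_i\|^2\le C_2D$ with probability at least $3/4$. Fix tensors with both properties, and put $\Delta_i=G_i/\sqrt{C_2D}$.

*All orthonormal tuples.* Let $F^*$ be the maximum of $F$ over orthonormal tuples. By the singular value decomposition, every $e_p\times d_p$ matrix of operator norm at most 1 is a convex combination of matrices with orthonormal rows. Since $F$ is a seminorm in each argument, $F\le F^*\prod_p\|O_p\|_{\rm op}$ for all tuples.

Moving an orthonormal tuple to the net, one factor at a time, therefore changes $F$ by at most $q\gamma F^*=F^*/2000$. By (9), we first get $F^*\le6\sqrt\nu$, and then $F\ge\sqrt\nu/200$ on all orthonormal tuples. Consequently,
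$$\frac1\ell\sum_{i\in S}\|\Pi_JO\Delta_i\|^2\ge c\,\frac{|J|}{D} \tag{10}$$
for every Kronecker product $O$ of orthogonal matrices, every down-set with $|J|>b$, and every large $S$.

*All precisions.* A precision has the form $Q=A_1\otimes\cdots\otimes A_q$ with $A_p\succeq0$. Put
$$Q^\flat=\int_0^{\lambda_{b+1}(Q)}\mathbf 1[Q>u]\,du,$$
so that $\operatorname{rank}(Q-Q^\flat)\le b$. Diagonalize each $A_p$ with its eigenvalues in non-increasing order. Each projection in the integral then equals $O^T\Pi_JO$ for a down-set with $|J|>b$. Integrating (10) gives the trace condition. ∎

**Theorem 5.** *Let $\pi_k=\min\{D,\ r\lceil r/k\rceil\}$. For tensor-valued queries of the above shape,*
$$\frac{c}{q\ln q}\,\pi_k\ \le\ \sup_f\frac{\mathrm{err}_k(f)}{\mathrm{err}_G(f)}\ \le\ 4\pi_k .$$

*Proof.* *The upper bound.* If $\Gamma$ is private, every update satisfies $\|\Delta\|^2\le\mu^2\operatorname{tr}\Gamma$. Hence i.i.d. noise of variance $\operatorname{tr}\Gamma$ is private, and the ratio is at most $D$.

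Next, view the tensor as a $d\times r$ matrix. The round bound in Theorem 1 applies whenever each group of columns is a product set, because its coordinate projection is then a Kronecker product. If $k\ge r$, we use singletons.

Otherwise, choose $p\in\{2,\dots,q\}$ such that $u=d_2\cdots d_{p-1}$ satisfies $u\le k<ud_p$. Fix the indices in modes $2,\dots,p-1$, and leave the modes after $p$ free. Split mode $p$ into at most $\lfloor k/u\rfloor$ intervals of length at most $\lceil d_p/\lfloor k/u\rfloor\rceil\le4ud_p/k$. This gives at most $k$ product sets of size at most $4r/k$. In both cases, the ratio is at most $4r\lceil r/k\rceil$.

*The lower bound.* Apply Lemma 6 with $b=\lfloor D/(2k)\rfloor$. Let the domain consist of the blocking family and the ball of radius $D^{-1/2}$. Let $f$ be the sum of the records, with $N\ge CD\ln(1/\delta)/\epsilon$.

Take $\theta_0=0$, and let $\Omega$ be the ball of radius $\tau(\sqrt D+1+\sqrt{2\ln(1/\delta)})$. By Lemma 2(b), it has probability at least $1-\delta$. Every $\theta\in\Omega$ is attainable, using $N-1$ copies of $\theta/(N-1)$ and one zero record.

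Theorem 2 and Lemma 4 now give a ratio of at least $cD/(\omega q\ln q)$. Since $d^2/(b+1)\le2kd/r$,
$$D/\omega\ge\min\{D,\max\{r,r^2/(2k)\}\}\ge\pi_k/4 .$$
∎

**Example 2.** Let all modes have size $d$, with $q$ fixed. The worst-case loss is $\Theta(d^q)$ for all $k\le d^{q-2}$, which is also the worst-case loss of i.i.d. noise. It then decreases as $d^{2q-2}/k$, and stays at $\Theta(d^{q-1})$ once $k\ge d^{q-1}$.

## 6 Discussion and Future Works

### 6.1 Scope of the Lower Bounds

Our lower bounds are worst-case over data domains. They do not say that MVG noise is poor on every domain.

They also assume that the protocol reaches the data only through $f(X)$, uses Gaussian noise, and publishes its covariances. Per-record clipping, non-Gaussian matrix noise, and secret random covariances lie outside the model. It would be useful to know which of these can close the gap at a computational cost close to that of MVG noise.

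### 6.2 Explicit Domains and Smaller Datasets

Our blocking families are random, and we do not know an explicit family with the parameters of Lemma 5. We have also not optimized the dataset size in Theorem 3. The trade-off for much smaller datasets, where post-processing can gain more, remains open.

## 7 Conclusion

We determined how much accuracy the Kronecker form of the MVG mechanism can cost, after allowing exact calibration, adaptive design and arbitrary post-processing. The loss is $\Theta(r\min\{s,\lceil r/k\rceil\})$ for $k$ releases and update rank $s\ge2$. Simple non-adaptive designs achieve this bound, and covariance queries show that it cannot be improved. For tensors of higher order, a loss of the full dimension persists through polynomially many releases.

## References

1. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
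2. T. Chanyaswad, A. Dytso, H. V. Poor, P. Mittal. A differential privacy mechanism design under matrix-valued query. arXiv:1802.10077. Conference version in CCS, 2018.
3. B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.
4. J. Yang, L. Xiang, W. Li, W. Liu, X. Wang. Improved matrix Gaussian mechanism for differential privacy. arXiv:2104.14808.
5. T. Ji, P. Li. Less is more: Revisiting the Gaussian mechanism for differential privacy. USENIX Security, 2024.
6. J. Yang, L. Xiang, R. Chen, W. Li, B. Li. Differential privacy for tensor-valued queries. IEEE Trans. Inf. Forensics Secur., 2022.
7. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
8. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
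9. R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118.
10. C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. arXiv:1202.3399.
11. V. S. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
12. B. Terhal, P. Horodecki. Schmidt number for density matrices. Phys. Rev. A, 2000.
13. C. Bennett, D. DiVincenzo, T. Mor, P. Shor, J. Smolin, B. Terhal. Unextendible product bases and bound entanglement. Phys. Rev. Lett., 1999.
14. P. Hayden, D. Leung, A. Winter. Aspects of generic entanglement. Commun. Math. Phys., 2006.
15. M. Forbes, V. Guruswami. Dimension expanders via rank condensers. arXiv:1411.7455.
16. Y. Eldar, S. Mendelson. Phase retrieval: Stability and recovery guarantees. Appl. Comput. Harmon. Anal., 2014.
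17. L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.
18. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
19. S. Szarek. Condition numbers of random matrices. J. Complexity, 1991.
20. M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NIPS, 2014.
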